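# BALL DIVERGENCE: THE LEAST FAVOURABLE NULL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ball Divergence two-sample statistic depends on the data only through metric ranks, yet its null distribution varies with the metric and the unknown common law. We ask how heavy its upper tail can be, and find that the extreme case is the classical Cramér–von Mises law. Suppose that ties among distances are absent or are broken without using the sample labels. As the smaller sample size tends to infinity, the test that takes its critical value from the Cramér–von Mises table has size at most $(1+o(1))\alpha$. The error term is uniform over all metric spaces, all null distributions, all ratios of the sample sizes and all levels $\alpha\le0.05$, however small. For a fixed such level and tie-free laws on a separable Banach space, the asymptotic bound is sharp if and only if the space is infinite dimensional. We also give an explicit tail bound that holds at all sample sizes.

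*Keywords and phrases:* Ball Divergence; Cramér–von Mises statistic; Least favourable distribution; Metric rank; Exchangeable pair.

## 1. Introduction.

A rank test on the line needs only one table, because for continuous data its null distribution does not involve the underlying law. The two-sample Cramér–von Mises test [1] is a standard example. Its limiting null distribution is that of

$$\omega^2=\sum_{k\ge1}\frac{g_k^2}{\pi^2k^2},\qquad\text{with tail}\quad \Psi(t)=P(\omega^2>t),$$

where the $g_k$ are independent standard normal variables [2].

Pan, Tian, Wang and Zhang [11] proposed Ball Divergence as a counterpart of this test in Banach spaces. Their statistic is a function of *metric ranks*, which record how each observation orders the others by distance. It is not distribution-free. Its null limit is a weighted sum of $\chi^2$ variables with unknown weights, and the test is usually calibrated by permutation [19]. At level $\alpha$ this takes about $1/\alpha$ permutations or more, a serious cost in large screening studies. It is natural to ask what remains of the distribution-free property of ranks. Is there one table that serves every metric space, and which table is the best?

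Two universal bounds are available. Banerjee and Ghosh [4] bounded the permutation critical value of a slightly modified statistic by $2/\{3\alpha(\min(n,m)-2)\}$, where $n,m$ are the sample sizes. This grows like $1/\alpha$. The inequality of Székely and Bakirov [15], used for distance covariance in [16], bounds the upper tail of a nonnegative Gaussian quadratic form by that of a multiple of $\chi_1^2$. Applied to Ball Divergence it concerns only the limit law, and we shall see that it has the wrong exponential rate.

We show that the best universal table is the Cramér–von Mises table, at all levels up to $5\%$ and provided ties are broken without the labels. The main result, Theorem 2, states that the largest ratio of the true tail to $\Psi$ tends to one. This largest ratio is taken over all configurations of the pooled sample and over *all* thresholds $t\ge0.42$ at once. Thus no relation is needed between the level, the dimension and the two sample sizes. Theorem 1 shows that for tie-free laws the limiting bound is approached in every infinite dimensional Banach space, and in no finite dimensional one.

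Viewing the statistic as an average of univariate tests, one for each centre, is in the spirit of Heller and Heller [10]. Our comparison of Gaussian quadratic forms follows Bock et al. [5], Bakirov [3] and Roosta-Khorasani and Székely [13]. Those ideas treat a fixed level. For small levels, averaging gives a comparison of convex moments, and converting this into a comparison of tails normally loses a constant factor, as in Pinelis [12]. We remove the loss by a lower bound on the hazard rate, obtained from an exchangeable pair in the manner of Chatterjee [6]. The Lebedev–Milin inequality supplies the exponential moments.

Section 2 defines the statistic and studies its null limit. Section 3 states the uniform results, and Section 4 concludes. The remaining proofs are in the Appendix. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Ball Divergence under the Null Hypothesis.

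### 2.1. *The statistic.*

Let the samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ lie in a metric space $(V,\rho)$. Put

$$N=n+m,\qquad \tau=n/N,\qquad \kappa=nm/N,$$

so that $\frac12\min(n,m)\le\kappa\le\min(n,m)$. Number the pooled sample $1,\dots,N$ in random order. Let $\mathcal X$ and $\mathcal Y$ be the sets of indices of the two samples.

**Definition 2.1.** *A metric rank array assigns to each $i\in\{1,\dots,N\}$ a linear order of $\{1,\dots,N\}$ in which $i$ comes first. We write $r_{ij}$ for the position of $j$ in the $i$th order, and $B_{ij}=\{l:r_{il}\le r_{ij}\}$.*

The data give such an array by ordering the points by their distance from point $i$. Ties are broken by any rule that ignores the labels, for instance at random. Define

$$D_{n,m}=\frac1{n^2}\sum_{i,j\in\mathcal X}\Big(\frac{|B_{ij}\cap\mathcal X|}{n}-\frac{|B_{ij}\cap\mathcal Y|}{m}\Big)^2+\frac1{m^2}\sum_{i,j\in\mathcal Y}\Big(\frac{|B_{ij}\cap\mathcal X|}{n}-\frac{|B_{ij}\cap\mathcal Y|}{m}\Big)^2,$$

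$$T=\tfrac12\kappa D_{n,m}.$$

In the absence of ties, $D_{n,m}$ is exactly the statistic of [11]. Always $T\le\kappa$. Under the null hypothesis, given the array, $\mathcal X$ is a uniformly distributed $n$-subset. We call the resulting law of $T$ the *permutation law* of the array.

### 2.2. *The null limit.*

Let $V$ be separable. Call a Borel probability measure $\mu$ *tie-free* if, for $\mu$-almost every $x$, the distance from $x$ to a $\mu$-distributed point has a continuous distribution. The population metric rank

$$R(x,y)=\mu\big(\bar B(x,\rho(x,y))\big)$$

is then uniform on $[0,1]$ as a function of $y$. Let $\mathbb B$ be the $\mu$-Brownian bridge. If both samples come from $\mu$, then as $\kappa\to\infty$,

$$T\xrightarrow{d}Q_\mu=\int_V\int_0^1\mathbb B\big(\{R(x,\cdot)\le s\}\big)^2\,ds\,\mu(dx).\tag{2.1}$$

This is the limit in Theorem 4 of [11], in a form that we derive in the Appendix.

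The functions $e_{k,x}=\sqrt2\cos(\pi kR(x,\cdot))$, $k\ge1$, are orthonormal and centred in $L^2(\mu)$. Expanding in the sine basis in $s$ gives $Q_\mu\overset d=\sum\lambda_kg_k^2$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of

$$K=\int K_x\,\mu(dx),\qquad K_x=\sum_{k\ge1}(\pi k)^{-2}\,e_{k,x}\otimes e_{k,x}.$$

**Theorem 1.** *Fix $t\ge0.42$. For every tie-free $\mu$ on a separable metric space, $P(Q_\mu>t)\le\Psi(t)$. For a separable Banach space $V$, put*

$$\operatorname{gap}_V(t)=\Psi(t)-\sup_{\mu\ \text{tie-free}}P(Q_\mu>t).$$

*There are constants $c_t,C_t>0$, depending only on $t$, such that:*

*(a) if $\dim V=\infty$, then $\operatorname{gap}_V(t)=0$;*

*(b) if $\dim V=d<\infty$, then $\operatorname{gap}_V(t)\ge c_t5^{-5d}$;*

*(c) if $V=\ell_\infty^d$, then $\operatorname{gap}_V(t)\le C_t2^{-d/3}$.*

The upper $5\%$ point of $\omega^2$ is $0.461$, so all levels $\alpha\le0.05$ are covered. We need the following strict version of the comparisons in [3, 5, 13]. Put $\lambda_k^*=(\pi k)^{-2}$ and $t_*=\frac16+\frac5{2\pi^2}<0.42$.

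**Lemma 2.1.** *Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ satisfy $\sum_{k\le l}\lambda_k\le\sum_{k\le l}\lambda_k^*$ for all $l$. For $t>t_*$ there is $c_t>0$, depending only on $t$, such that*

$$P\Big(\sum\lambda_kg_k^2>t\Big)\le\Psi(t)-c_t(\pi^{-2}-\lambda_1).$$

*Proof.* For $0<u\le1$ let $\lambda(u)=(1-u)\lambda+u\lambda^*$ and $Q=\sum\lambda_k(u)g_k^2$. Since $\lambda_k(u)\ge u\lambda_k^*$, the characteristic function of $Q$ decays faster than any power, locally uniformly in $u$. Fourier inversion therefore justifies the differentiations below.

Let $p_k$ be the density of $Q+\lambda_k(u)\chi_2^2$, and $f_k$ that of $Q+\lambda_k(u)\chi_2^2+\lambda_{k+1}(u)\tilde\chi_2^2$, with independent summands. Comparing Laplace transforms gives

$$\frac d{du}P(Q>t)=\sum_k(\lambda_k^*-\lambda_k)p_k(t),\qquad p_k-p_{k+1}=-2\{\lambda_k(u)-\lambda_{k+1}(u)\}f_k'.$$

Each $f=f_k$ is the density of a sum of independent gamma variables, with shapes $\alpha_l$ and scales $\beta_l$, say. This law is self-decomposable, hence unimodal [18]. Moreover $yf(y)=\sum_l\alpha_l\beta_l(f*\epsilon_l)(y)$, where $\epsilon_l$ is the exponential density with mean $\beta_l$. Evaluating at a maximum point of $f$ shows that this point is at most the mean $\sum\alpha_l\beta_l$. The mean is at most $\frac16+2(\lambda_1^*+\lambda_2^*)=t_*$. Hence $f_k'(t)\le0$, and summation by parts yields

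$$\frac d{du}P(Q>t)\ge(\pi^{-2}-\lambda_1)\{p_1(t)-p_2(t)\}\ge0.$$

Now take $u=1$. For small $s>0$, the density proportional to $e^{sy}f_1(y)$ is of the same type and has mean below $t$. Thus $f_1'(t)\le-sf_1(t)<0$, so that $p_1(t)>p_2(t)$. Since $\|\lambda(u)-\lambda^*\|_1\le(1-u)/3$, the difference $p_1(t)-p_2(t)$ stays bounded away from zero for $u$ near $1$, uniformly in $\lambda$. Integrating over $u$ finishes the proof. $\square$

*Proof of Theorem 1.* By Ky Fan's principle, the sum of the $l$ largest eigenvalues is a convex function of the operator. So the eigenvalues of $K$ satisfy the hypothesis of Lemma 2.1, which gives the first assertion.

*Parts (a) and (c).* Suppose $u:V\to[0,1]$ is uniform under $\mu$. For independent $X,Y,Y'\sim\mu$, let $\varepsilon$ be the probability that exactly one of the events

$$\{\rho(X,Y')\le\rho(X,Y)\},\qquad\{u(Y')\le u(Y)\}$$

occurs. Then $E|R(X,Y)-u(Y)|\le\varepsilon$. Realize $\omega^2$ as $\int_0^1\mathbb B(\{u\le s\})^2ds$. The triangle inequality in $L^2$ gives

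$$E(\sqrt{Q_\mu}-\omega)^2\le\iint\mu\big(\{R(x,\cdot)\le s\}\,\triangle\,\{u\le s\}\big)\,ds\,\mu(dx)\le\varepsilon.$$

Since $\omega^2$ has a bounded density, Chebyshev's inequality gives $|P(Q_\mu>t)-\Psi(t)|\le C_t\varepsilon^{1/3}$.

Let $U$ be uniform on $[0,1]$. In $\ell_\infty^d$ take $X=U\sigma$, with $\sigma$ independent and uniform on $\{\pm1\}^d$, and take $u(X)=U$. This law is tie-free. Points with different sign vectors are at distance $U+U'$, so $\varepsilon\le2^{1-d}$. This proves (c).

If $\dim V=\infty$, Dvoretzky's theorem [8] gives, for each $d$, a $d$-dimensional subspace with a Euclidean norm satisfying $|z|\le\|z\|\le(1+1/d)|z|$. Take $X=(1+U)\Theta$, with $\Theta$ independent and uniform on its Euclidean unit sphere, and again $u(X)=U$. This law is absolutely continuous on the subspace, hence tie-free. As $d\to\infty$,

$$\|X-Y\|^2-(1+u(X))^2-(1+u(Y))^2\to0$$

in probability. Hence $\varepsilon\to0$, which proves (a).

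*Part (b).* We first use the cone argument of Stone [14] to show that

$$\mu\{x:R(x,y)\le p\}\le5^dp\qquad\text{for all }y\text{ and }p.\tag{2.2}$$

Cover the unit sphere by at most $5^d$ sets of diameter at most $1$, and form the corresponding cones with vertex $y$. If $x,x'$ lie in one cone and $\|x'-y\|\le\|x-y\|$, then $\|x-x'\|\le\|x-y\|$. So if $R(x,y)\le p$, the part of that cone within distance $\|x-y\|$ of $y$ has mass at most $p$. Taking the supremum over such $x$ in each cone proves (2.2).

Let $\varphi$ be a unit eigenfunction of $K$ for $\lambda_1$. Put $b_x=\langle\varphi,e_{1,x}\rangle$ and $\eta=\pi^{-2}-\lambda_1$. From $\langle\varphi,K_x\varphi\rangle\le\pi^{-2}\{b_x^2+(1-b_x^2)/4\}$ we get $\int(1-b_x^2)\,d\mu\le C\eta$. Choose the sign of $\varphi$ so that $A=\{x:b_x\ge0\}$ has mass at least $1/2$. On $A$ we have $\|\varphi-e_{1,x}\|^2\le2(1-b_x^2)$. Therefore

$$\int_A\int_A\|e_{1,x}-e_{1,x'}\|^2\,\mu(dx)\mu(dx')\le C\eta.$$

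Take $p=5^{-d}/4$. For almost every $x'$, the points $y$ with $R(x',y)\le p/2$ have mass $p/2$. For each of them, by (2.2), the points $x\in A$ with $R(x,y)>p$ have mass at least $1/4$. For these triples, $e_{1,x'}(y)-e_{1,x}(y)\ge p^2$. The double integral is therefore at least $p^5/16$, and $\eta\ge c5^{-5d}$. Lemma 2.1 now gives (b). $\square$

**Remark 2.1.** The extremal laws are those for which almost all centres rank the other points in nearly the same way. Some lower bound on $t$ is necessary: since $EQ_\mu=E\omega^2=1/6$, the two tails cannot be ordered for all $t$ unless the laws coincide.

## 3. Asymptotic Properties.

Theorem 1 concerns a fixed law and a fixed level. In applications the dimension may grow and the level may shrink with the sample sizes. Let

$$\varrho_{n,m}=\sup_{\text{arrays}}\ \sup_{t\ge0.42}\ \frac{P(T>t)}{\Psi(t)},$$

where $P$ is the permutation law and the first supremum is over all metric rank arrays of size $N$.

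**Theorem 2.** (*Uniform calibration*) *As $\min(n,m)\to\infty$, with no restriction on $n/m$,*

$$\varrho_{n,m}\longrightarrow1.$$

*Moreover $\sup_{n,m\ge1}\varrho_{n,m}<\infty$.*

Averaging over the pooled sample shows that, under any null distribution on any metric space,

$$P\{\Psi(T)<\alpha\}\le\varrho_{n,m}\,\alpha\qquad\text{for all }0<\alpha\le0.05.$$

Thus $\Psi(T)$ is an asymptotically valid p-value in the relative sense that multiple testing requires. Without ties, the resulting test is consistent whenever the population Ball Divergence is positive, by Theorem 3 of [11].

Theorem 2 gives no rate of convergence. For a guarantee at given sample sizes, the following bound can be used.

**Theorem 3.** (*Finite samples*) *For all $n,m\ge1$, every metric rank array and all $r\ge1/\pi$, the permutation law satisfies*

$$P\Big(\sqrt T\ge r+\frac5{4\sqrt\kappa}\Big)\le12\,r\,e^{-\pi^2r^2/2}.$$

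The exponent $\pi^2/2$ cannot be increased, by (2.1) and Theorem 1(a). For $n=m=500$, taking $r=2.02$ shows that rejecting when $T\ge4.41$ has size below $5\times10^{-8}$ on every metric space.

Table 1 compares the asymptotic critical values with those obtained from [15]. The latter correspond to the tail exponent $3$ in place of $\pi^2/2$.

**Table 1.** *Universal asymptotic critical values for $T$.*

| Level | 0.05 | 0.01 | 0.001 |
|---|---|---|---|
| $\chi_1^2/6$ bound | 0.640 | 1.106 | 1.805 |
| Cramér–von Mises (sharp) | 0.461 | 0.743 | 1.168 |

**Remark 3.1.** Ties must be broken. For a fair coin, the statistic of [11] with unbroken ties satisfies $T\to\chi_1^2/8$ in distribution. The tail of this limit has exponent $4<\pi^2/2$, so its ratio to $\Psi$ is unbounded.

**Remark 3.2.** Uniform tail bounds for the two-sample Kolmogorov–Smirnov statistic are studied by Wei and Dudley [17]. There the statistic is distribution-free. Here the bound must also hold uniformly over the geometry of the data.

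## 4. Conclusion.

Once ties are broken, metric ranks keep a one-sided form of the distribution-free property. At levels up to $5\%$, the Cramér–von Mises table calibrates the Ball Divergence test asymptotically on every metric space, uniformly in the level, and no smaller universal critical values exist. For a particular distribution the table can be conservative, so permutation remains preferable when it is affordable. The rate in Theorem 2 is left open.

## Appendix.

### Notation and auxiliary results.

Fix an array, and let $\epsilon_j=1$ for $j\in\mathcal X$ and $\epsilon_j=0$ otherwise. Reading the labels in the $i$th order gives a word $w^i$ with $n$ letters X and $m$ letters Y.

For any such word $w$, assign to its $r$th letter the cell $[(r-1)/N,r/N]$. Let $F$ and $G$ be the uniform distribution functions on the X-cells and on the Y-cells, and put $\Delta=F-G$. Then $F(s)=s+(1-\tau)\Delta(s)$ and $G(s)=s-\tau\Delta(s)$. Since $\int\Delta^2d\Delta=0$,

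$$J(w):=\kappa\int_0^1\Delta^2ds=\kappa\int\Delta^2dF=\kappa\int\Delta^2dG\le\kappa.$$

Put

$$J_i=J(w^i),\qquad p_i=\frac{\epsilon_i}{2n}+\frac{1-\epsilon_i}{2m},\qquad T_0=\sum_ip_iJ_i.$$

Let $H_r$ be the uniform distribution function on the $r$th cell, and $v_{ij}(s)=\kappa^{-1/2}\{H_{r_{ij}}(s)-s\}$. Then $\sum_jv_{ij}=0$ and $|v_{ij}|\le\kappa^{-1/2}$. Also $J_i=\|S_i\|^2$ in $L^2[0,1]$, where $S_i=\sum_j\epsilon_jv_{ij}$. Exchanging an X with a Y changes each $S_i$ by at most $\kappa^{-1/2}$ in norm.

Finally, let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. Put $a_i=\sqrt\kappa/n$ for $i\le n$ and $a_i=-\sqrt\kappa/m$ for $i>n$. Thus

$$\sum a_i^2=1,\qquad|a_i|\le\kappa^{-1/2},\qquad\frac1{8\kappa}\le\sum a_i^4\le\frac1\kappa.$$

Define

$$Z_k=\sum_ia_i\sqrt2\cos(\pi kU_i),\qquad\mathcal R=\frac12\sum_{k\ge2}\frac{Z_k^2}{k^2},\qquad\mathcal W=\frac12Z_1^2+\mathcal R.$$

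**Lemma A.1.** *There is a nonnegative function $\tilde T$ of the labels such that $E\phi(\pi^2\tilde T/2)\le E\phi(\mathcal W)$ for all convex $\phi$, and*

$$|\sqrt T-\sqrt{T_0}|\le0.41\,\kappa^{-1/2},\qquad\sqrt{T_0}\le\sqrt{\tilde T}+0.84\,\kappa^{-1/2}.$$

*Proof.* Draw a centre $i$ with probabilities $p_i$. If it is an X, its contribution to $T$ is $\kappa\int\Delta^2dF$ with $\Delta$ replaced on each X-cell by its value at the right endpoint. In $L^2(dF)$ this changes $\Delta$ by $1/(\sqrt3n)$. For a Y the change is $1/(\sqrt3m)$. Since $\{(n^{-2}+m^{-2})/2\}^{1/2}\le1/(\sqrt2\kappa)$, Minkowski's inequality gives the first bound.

Given its first letter, $w^i$ is uniformly distributed. Reinserting that letter at a uniformly chosen position therefore gives a uniform word $w^\circ$. We can write $J=\kappa\int_0^1(F\circ G^{-1}(v)-v)^2dv$, where $F\circ G^{-1}(v)$ is the proportion of X's preceding the $\lceil mv\rceil$th Y. So moving one X changes $\sqrt J$ by at most $\sqrt\kappa/n$. Likewise, moving one Y changes it by at most $\sqrt\kappa/m$.

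Put $b(w)=\frac\kappa{N+1}\sum_r\Delta(r/N)^2$. By convexity, $J\le(1+1/N)b$. As $b\le\kappa\le N/4$, it follows that $\sqrt J\le\sqrt b+1/(8\sqrt\kappa)$. Define $\tilde T=E[b(w^\circ)\mid\epsilon]$. The second bound follows from Minkowski's inequality, because $1/\sqrt2+1/8<0.84$.

Let $F_n$ and $G_m$ be the empirical distribution functions of the first $n$ and the last $m$ of the $U_i$. Parseval's identity gives $\kappa\int_0^1(F_n-G_m)^2=2\mathcal W/\pi^2$. The word of these two samples is uniform and is independent of the spacings, each of which has mean $1/(N+1)$. Hence $b$ is the conditional expectation of $2\mathcal W/\pi^2$ given the word. Two applications of Jensen's inequality finish the proof. $\square$

**Lemma A.2.** *For $0\le\gamma<2$ let $P_\gamma=\prod_{k\ge2}(1-\gamma/k)^{-1/k}<\infty$. For real $\theta$ and $0\le\beta<1$,*

$$Ee^{\theta Z_1+\gamma\mathcal R}\le P_\gamma e^{\theta^2/2},\qquad Ee^{\beta Z_1^2/2+\gamma\mathcal R}\le P_\gamma(1-\beta)^{-1/2}.$$

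*Proof.* The first Lebedev–Milin inequality [7, Chapter 5] says that if $\sum\beta_kz^k=\exp\sum_{k\ge1}\alpha_kz^k$, then $\sum|\beta_k|^2\le\exp\sum k|\alpha_k|^2$. Write $e_k=\sqrt2\cos(\pi kU)$ with $U$ uniform. By Parseval's identity, the inequality gives, for real $b_k$,

$$E\exp\Big(\sum_{k\le l}b_ke_k\Big)\le\exp\Big(\frac12\sum_{k\le l}kb_k^2\Big).$$

For $k\ge2$ and $0\le s\le1$ put $q_k(s)=\gamma/\{k(k-\gamma s)\}$. This function is increasing and convex, and $q_k'=kq_k^2$. For $z\in\mathbb R^l$ define

$$V_s(z)=\exp\Big\{\theta z_1+\frac{s\theta^2}2+\sum_{k=2}^l\Big(\frac12q_k(s)z_k^2+\int_0^sq_k\Big)\Big\}.$$

We claim that $EV_s(z+ae)\le V_{s+a^2}(z)$ when $s+a^2\le1$. Expand the squares, bound $e_k^2$ by $2$, and apply the preceding inequality to the linear terms. The claim then follows from

$$q_k(s)+a^2kq_k(s)^2\le q_k(s+a^2),\qquad a^2q_k(s)\le\int_s^{s+a^2}q_k.$$

Integrating out the $U_i$ one at a time gives $EV_0(Z_1,\dots,Z_l)\le V_1(0)$. Let $l\to\infty$ to obtain the first inequality. For the second, take $\theta=\sqrt\beta\,g$ with $g$ standard normal, and average. $\square$

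The proof of Lemma A.1 bounds $J_i$ by $Cb(w)+C$ for a uniform word $w$. Hence

$$Ee^{cJ_i}\le C,\tag{A.1}$$

whether $i$ is fixed or is drawn uniformly from $\mathcal X$ or from $\mathcal Y$.

**The proof of Theorem 3.** We have $\log P_1=0.7885\ldots$, so $P_1<2.21$. By Lemmas A.1 and A.2, the probability is at most

$$P(\tilde T\ge r^2)\le2.21\,(1-\beta)^{-1/2}e^{-\beta\pi^2r^2/2}.$$

Take $1-\beta=(\pi r)^{-2}$ and note that $2.21\pi\sqrt e<12$. $\square$

### Bounded thresholds.

**The proof of (2.1).** Let $\mathbb G$ be $\sqrt\kappa$ times the difference of the two empirical measures, and put

$$\Lambda=\iint\mathbb G(\bar B(x,\rho(x,y)))^2\mu(dx)\mu(dy).$$

Consider $\kappa$ times the first sum in $D_{n,m}$. Its diagonal terms are negligible. The average of its other terms is the conditional expectation, given the unordered samples, of the average of $\mathbb G(\bar B(X_{2i-1},\rho(X_{2i-1},X_{2i})))^2$ over $i\le k$.

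Deleting these $2k$ points from the empirical measure changes $\mathbb G$ by at most $2k/\sqrt\kappa$. It also makes the $k$ balls independent of $\mathbb G$, whose values have bounded fourth moments. So the $L^1$ distance from $\Lambda$ has upper limit at most $Ck^{-1/2}$, for every $k$. The second sum is treated in the same way, and $E|T-\Lambda|\to0$. The central limit theorem in $L^2(\mu\otimes\mu)$ gives $\Lambda\to Q_\mu$ in distribution. $\square$

**Lemma A.3.** *Along any sequence of arrays with $\kappa\to\infty$ and $t\to t_\infty>t_*$, we have $\limsup P(T>t)\le\Psi(t_\infty)$.*

*Proof.* Let $\bar J=N^{-1}\sum_iJ_i$. We first show that $E|T_0-\bar J|\to0$.

Draw a uniform $k$-set $\mathcal I$ and, independently, a uniform labelling. Turn every element of $\mathcal I$ into an X by at most $k$ exchanges with randomly chosen X's outside $\mathcal I$. By symmetry the new labelling is uniform, and given it, $\mathcal I$ is a uniform $k$-subset of $\mathcal X$. Each $\sqrt{J_i}$ has changed by at most $k/\sqrt\kappa$. Before the change, $k^{-1}\sum_{\mathcal I}J_i-\bar J$ had second moment at most $C/k$, by (A.1). Jensen's inequality gives

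$$E\Big|\frac1n\sum_{i\in\mathcal X}J_i-\bar J\Big|\le C\big(k^{-1/2}+k\kappa^{-1/2}+k^2\kappa^{-1}\big).$$

The same holds for $\mathcal Y$. Let $\kappa\to\infty$ and then $k\to\infty$.

Next write $\bar J=\|\sum_j\epsilon_jv_j\|^2$, where $v_j=(v_{ij})_i$ and $\|v_j\|^2=N^{-1}\sum_i\|v_{ij}\|^2\le1/\kappa$. Following Hájek [9], couple $\epsilon$ with independent Bernoulli($\tau$) variables $\hat\epsilon_j$ so that the two selected sets are nested. Since $\sum v_j=0$,

$$E\Big\|\sum(\epsilon_j-\hat\epsilon_j)v_j\Big\|^2\le\kappa^{-1}E\Big|\sum\hat\epsilon_j-n\Big|\le\kappa^{-1/2}.$$

Let $f$ be smooth and constant outside a bounded interval. In $Ef(\|\sum(\hat\epsilon_j-\tau)v_j\|^2)$, replace the variables $\hat\epsilon_j-\tau$ one at a time by $\sqrt{\tau(1-\tau)}\,g_j$. By Taylor's formula the total change is at most $C_fN\tau(1-\tau)\kappa^{-3/2}=C_f\kappa^{-1/2}$.

The resulting Gaussian quadratic form is the average over $i$ of

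$$\int_0^1\Big(\int_0^sh_i-s\int_0^1h_i\Big)^2ds,$$

where $h_i$ equals $\sqrt Ng_j$ on the cell $r_{ij}$. The map $g\mapsto h_i$ is an isometry, and the displayed form on $L^2[0,1]$ has nonzero eigenvalues $\lambda_k^*$. By Ky Fan's principle, Lemma 2.1 applies to the average. Approximating an indicator by $f$, and using Lemma A.1 and the continuity of $\Psi$, completes the proof. $\square$

### Large thresholds.

The next lemma is the hazard rate bound. It controls the tail by an average over a window of length $L$, with asymptotically no loss.

**Lemma A.4.** *There are absolute constants $x_0,C_1,C_2$ with the following property. Let*

$$x_0\le x\le\pi^2\kappa/2,\qquad\theta=\sqrt{2x},\qquad h=\theta/\sqrt\kappa,\qquad1\le L\le\theta.$$

*Let $\phi(z)=e^z$ on $[x-L-C_2,\,x+C_2]$. Outside this interval let $\phi$ be the positive part of the tangent line at the nearer endpoint. Then*

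$$P\Big(\frac{\pi^2}2T>x+C_1h\Big)\le\{1+CL(h+\theta^{-1})\}\,\frac{e^{-x}}L\,E\phi(\mathcal W)+Ce^{-2x}.$$

*Proof.* Note that $h\le\pi$. Put $\eta=h+\theta^{-1}$ and $\mathcal T=\pi^2T_0/2$.

**Step 1: an exchangeable pair.** Exchange the labels of independent uniform elements $j\in\mathcal X$ and $l\in\mathcal Y$, and mark the new quantities with a prime. The pair $(\epsilon,\epsilon')$ is exchangeable. Put

$$d_i=v_{il}-v_{ij},\qquad\xi=\sum_ip_i\langle S_i,d_i\rangle,\qquad\Gamma=\frac14\sum_i(p_i+p_i')(J_i'-J_i).$$

Then $\Gamma$ is antisymmetric in $(\epsilon,\epsilon')$. We have $\|d_i\|\le\kappa^{-1/2}$ and $E[d_i\mid\epsilon]=-S_i/\kappa$, so

$$E[\xi\mid\epsilon]=-T_0/\kappa,\qquad|\xi|\le\sqrt{T_0/\kappa}.$$

Also $J_i'-J_i=2\langle S_i,d_i\rangle+\|d_i\|^2$, which is at most $4$ in absolute value. The vector $p'-p$ has at most two nonzero entries, at $j$ and $l$, each at most $1/(2\kappa)$ in absolute value. Hence

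$$|\Gamma-\xi|\le C/\kappa,\qquad|T_0'-T_0-2\xi|\le C(1+J_j+J_l)/\kappa.\tag{A.2}$$

**Step 2: the conditional second moment.** Fix $i$ and a unit vector $f\in L^2[0,1]$. Put $\Phi(u)=\int_u^1f-\int_0^1sf(s)\,ds$. Then $\int\Phi=0$ and $|\Phi|\le1$, and Wirtinger's inequality gives $\int\Phi^2\le\pi^{-2}$. The number $\sqrt\kappa\langle f,v_{ij}\rangle$ is the mean of $\Phi$ on the cell $r_{ij}$. With $F,G,\Delta$ those of the word $w^i$, Jensen's inequality gives

$$\begin{aligned}\kappa E[\langle f,d_i\rangle^2\mid\epsilon]&\le\iint(\Phi(u)-\Phi(v))^2\,dF(u)\,dG(v)\\&=2\int\Phi^2+(1-2\tau)\int\Phi^2d\Delta+2\tau(1-\tau)\Big(\int\Phi\,d\Delta\Big)^2\\&\le2\pi^{-2}+3\|\Delta\|.\end{aligned}$$

The last line follows by integration by parts, using $\|\Delta\|=\sqrt{J_i/\kappa}\le1$. Take $f$ proportional to $S_i$, and combine the centres by the Minkowski and Cauchy–Schwarz inequalities. This gives

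$$\kappa E[\xi^2\mid\epsilon]\le T_0\big(2\pi^{-2}+3\sqrt{T_0/\kappa}\big).\tag{A.3}$$

**Step 3: a test function.** Let $\psi(z)=e^{z\wedge x}(z\wedge x-x+L)_+$. Its derivative is $e^z(1+z-x+L)$ on $(x-L,x)$ and zero elsewhere, so it is at most $2Le^x$. Antisymmetry gives $-2E[\Gamma\psi(\mathcal T)]=E[\Gamma\{\psi(\mathcal T')-\psi(\mathcal T)\}]$. By (A.2),

$$E[(\mathcal T-C)\psi(\mathcal T)]\le\frac{\pi^2\kappa}4E\big[|\Gamma|\,|\psi(\mathcal T')-\psi(\mathcal T)|\big].\tag{A.4}$$

Let $Y=T_0+J_j+J_l$. By (A.1) and Jensen's inequality, $Ee^{cY}\le C$. By (A.2) and $J_i\le\kappa$, both $|\Gamma|$ and $|\mathcal T'-\mathcal T|$ are at most $C\sqrt{(1+Y)/\kappa}$. So for a large absolute constant $C_*$, the event $\{Y>C_*x\}$ contributes at most

$$CLe^xE[1+Y;\,Y>C_*x]\le CLe^{-x}$$

to the right side of (A.4).

On $\{Y\le C_*x\}$ we have $|\mathcal T'-\mathcal T|\le h_1:=C_0h$ for an absolute constant $C_0$. On the same event, (A.2) gives

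$$|\Gamma|\,|\mathcal T'-\mathcal T|\le\pi^2\xi^2+C(x/\kappa)^{3/2}.$$

Let $\psi^*(z)$ be the supremum of the derivative of $\psi$ within distance $h_1$ of $z$. Then (A.3) and (A.4) yield

$$E[(\mathcal T-C)\psi(\mathcal T)]\le E[(\mathcal T+Cxh)\psi^*(\mathcal T)]+CLe^{-x}.\tag{A.5}$$

The function $\psi^*$ vanishes outside $I=[x-L-h_1,\,x+h_1]$. For $z\in I$ put $q=(z-x+L)_+\le CL$. Then $z=x(1+O(\theta^{-1}))$, and

$$\psi^*(z)\le e^{z+h_1}(1+q+h_1),\qquad\psi(z)\ge e^{z-h_1}(q-h_1).$$

Consequently, on $I$,

$$(z+Cxh)\psi^*(z)-(z-C)\psi(z)\le xe^z(1+CL\eta).$$

To the right of $I$ we have $\psi=Le^x$, and to the left $\psi=0$. Dividing (A.5) by $x-C$, we obtain

$$Le^xP(\mathcal T>x+h_1)\le(1+CL\eta)\,E[e^{\mathcal T};\,\mathcal T\in I]+CLe^{-x}.$$

**Step 4: convexity.** By Lemma A.1, $\pi^2T/2>x+C_1h$ implies $\mathcal T>x+h_1$ if $C_1$ is large enough. The same lemma gives $\mathcal T-Ch\le\pi^2\tilde T/2$ on $\{\mathcal T\in I\}$. The function $\phi$ is nonnegative, nondecreasing and convex. For $C_2$ large enough it follows that

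$$E[e^{\mathcal T};\,\mathcal T\in I]\le e^{Ch}E\phi(\pi^2\tilde T/2)\le e^{Ch}E\phi(\mathcal W).$$

Since $e^{Ch}\le1+C\eta$, the lemma is proved. $\square$

**Lemma A.5.** *In the setting of Lemma A.4, with $x_0$ large enough, put $\zeta=\theta^2/\sqrt\kappa$.*

*(a) We have $E\phi(\mathcal W)\le Ce^{-c\zeta^2}$.*

*(b) If $\theta\to\infty$, $\zeta$ stays bounded and $L=\delta\theta$ for a fixed $\delta\in(0,1)$, then $\limsup E\phi(\mathcal W)\le2\delta/\sqrt\pi$.*

*Proof.* With $\beta=31/32$ we have $\phi(z)\le Ce^{x+\beta(z-x)}$ for all $z$. By Lemma A.2,

$$E[\phi(\mathcal W);\,\mathcal R>x/8]\le Ce^{x/32-x/16}Ee^{\beta\mathcal W+\mathcal R/2}\le Ce^{-x/32}.$$

The reflection $U_i\mapsto1-U_i$ changes the sign of $Z_1$ and preserves $\mathcal R$. Let $E_\theta$ denote expectation after tilting by $e^{\theta Z_1}$, and put $M=Ee^{\theta Z_1-\theta^2/2}$ and $y=Z_1-\theta$. Then

$$E\phi(\mathcal W)\le2M\,E_\theta\Xi+Ce^{-x/32},\tag{A.6}$$

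where

$$\Xi=\phi(\mathcal W)\,e^{-x-\theta y}\,1\{Z_1\ge0,\ \mathcal R\le x/8\}.$$

Since $\mathcal W-x=\theta y+y^2/2+\mathcal R$ and $\phi(z)\le e^z$, we have $\Xi\le e^{y^2/2+\mathcal R}$.

We claim that $\Xi\le Ce^{5\mathcal R/4}$. If $y\ge0$, this follows from

$$\Xi\le C(1+\theta y+y^2/2+\mathcal R)e^{-\theta y}.\tag{A.7}$$

If $-\theta\le y<0$ and $\Xi\ne0$, then $\mathcal W-x\ge-2\theta$, so $\theta|y|/2\le\mathcal R+2\theta$. Hence $y^2/2\le2\mathcal R^2/x+16\le\mathcal R/4+16$, and the claim holds here too.

Lemma A.2 gives $ME_\theta e^{3\mathcal R/2}\le C$. By Hölder's inequality, $ME_\theta\Xi\le CM^{1/6}$. Furthermore,

$$\log Ee^{z\sqrt2\cos\pi U}=\log\sum_{k\ge0}\frac{(z^2/2)^k}{k!^2}=\frac{z^2}2-\frac{z^4}{16}+O(z^6),$$

and this is strictly below $z^2/2$ for $z\ne0$. As $|\theta a_i|\le\pi$, we get $M\le\exp(-c\theta^4\sum a_i^4)\le e^{-c\zeta^2}$. Since $\zeta^2\le2\pi^2x$, part (a) follows from (A.6).

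For (b), pass to a subsequence along which $\theta^2\sum a_i^3\to b_3$ and $\theta^4\sum a_i^4\to b_4$. The Cauchy–Schwarz inequality gives $b_3^2\le b_4$. Now $\max|\theta a_i|\le\zeta/\theta\to0$, so $M\to e^{-b_4/16}$.

Under the tilt the $U_i$ remain independent. With $z=\theta a_i$, the density of $U_i$ is

$$1+z\sqrt2\cos\pi u+\tfrac12z^2\cos2\pi u+O(|z|^3).$$

Therefore, uniformly in $k$,

$$E_\theta Z_k=\theta\,1\{k=1\}+\tfrac{\sqrt2}4b_3\,1\{k=2\}+o(1).$$

The variances are at most $2$, and the covariances tend to those of independent standard normal variables. By the central limit theorem and the bound $E_\theta\sum_{k>l}Z_k^2/k^2\le C/l$, the pair $(y,\mathcal R)$ converges in distribution to an independent pair $(y_\infty,\mathcal R_\infty)$. Here $y_\infty$ is standard normal and

$$\mathcal R_\infty=\frac18\Big(g_2+\frac{\sqrt2}4b_3\Big)^2+\frac12\sum_{k\ge3}\frac{g_k^2}{k^2}.$$

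Since $\prod_{k\ge2}(1-k^{-2})=1/2$, we find $Ee^{\mathcal R_\infty}=\sqrt2\,e^{b_3^2/48}$.

Realize the convergence almost surely. If $y_\infty>0$, then $\Xi\to0$ by (A.7). If $y_\infty<-\delta$, then eventually $\Xi=0$, because $(\mathcal W-x)/\theta\to y_\infty$. The variables $\Xi$ are uniformly integrable, because $E_\theta e^{3\mathcal R/2}$ is bounded. Hence

$$\limsup E_\theta\Xi\le E\big[e^{y_\infty^2/2+\mathcal R_\infty};\,-\delta\le y_\infty\le0\big]=\frac\delta{\sqrt\pi}\,e^{b_3^2/48}.$$

Insert this in (A.6) and use $b_3^2/48\le b_4/16$. $\square$

**The proof of Theorem 2.** Condition on $\frac12\sum_{k\ge2}g_k^2/k^2$, whose exponential has mean $\sqrt2$. The normal tail asymptotics and Fatou's lemma give

$$\liminf_{t\to\infty}\ \pi\sqrt t\,e^{\pi^2t/2}\,\Psi(t)\ge\frac2{\sqrt\pi}.\tag{A.8}$$

Take any sequence of arrays and thresholds with $\kappa\to\infty$ and $t\ge0.42$. We show that $\limsup P(T>t)/\Psi(t)\le1$. We may pass to subsequences, and we may assume $t\le\kappa$, because $T\le\kappa$. If $t$ is bounded, Lemma A.3 applies.

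Otherwise let $t\to\infty$, and define $x$ by $x+C_1\sqrt{2x/\kappa}=\pi^2t/2$. Take $\theta,h,\zeta$ as in Lemmas A.4 and A.5. Then $\theta\to\infty$, $h=\zeta/\theta\le\pi$, and $\pi^2t/2=x+O(h)$. There are two cases.

*Case 1: $\zeta\to\infty$.* Take $L=\max(1,1/h)$. Then $L\le\theta$ eventually, $L(h+\theta^{-1})\le C$, and $\theta/L\le\zeta$. Lemmas A.4 and A.5(a) give

$$\theta e^xP(T>t)\le C\zeta e^{-c\zeta^2}+C\theta e^{-x}\to0.$$

By (A.8), the ratio $P(T>t)/\Psi(t)$ tends to zero.

*Case 2: $\zeta\le\zeta_0<\infty$.* Now $h\to0$. Take $L=\delta\theta$. Lemmas A.4 and A.5(b) give

$$\limsup\ \theta e^xP(T>t)\le\{1+C\delta(1+\zeta_0)\}\frac2{\sqrt\pi}.$$

Let $\delta\to0$ and use (A.8).

Thus $\limsup\varrho_{n,m}\le1$. For the reverse inequality, fix $t\ge0.42$. The null distribution of $T$ under any $\mu$ is a mixture of permutation laws. So (2.1) gives $\liminf\varrho_{n,m}\ge P(Q_\mu>t)/\Psi(t)$ for every tie-free $\mu$, and by Theorem 1(a) the supremum of the right side is one.

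Finally, $T\le\kappa$ implies $\varrho_{n,m}\le1/\Psi(\kappa)$. Together with the limit just proved, this shows that $\varrho_{n,m}$ is bounded. $\square$
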